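# Between Constant and Logarithmic Regret in Linear MDPs: A Series Test for Good Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papini et al. (2021b) proposed a spanning condition, UniSOFT, as necessary and sufficient for constant regret in Markov decision processes (MDPs) with Bellman closure. We show that it is not necessary, and we determine what replaces it. Consider a finite-horizon MDP with linear rewards and no restriction on the number of states, the gaps or ties. Let $C(t)$ be the least regret at which one unit of information can be collected within $t$ episodes. We prove that the regret of every consistent algorithm grows at least as fast as $\sum_{j\le\log_2K}C(2^j)$. Given the dynamics, a single algorithm matches this rate whenever the optimal policy survives small changes of the reward. In low-rank MDPs, no rate lies between constant and logarithmic. Under Bellman closure, every increasing concave function of $\log K$, such as $\log\log K$ or $\sqrt{\log K}$, is the optimal rate of an MDP with two stages, two actions and two features.

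## 1 Introduction

A representation determines how much an agent learns while acting optimally, and hence how much it must pay for exploration. In the best case the total payment is finite, and the regret stays bounded as the number of episodes $K$ grows.

In finite contextual linear bandits, this happens exactly when the features of the optimal actions span the feature space (Hao et al., 2020; Papini et al., 2021a). Papini et al. (2021b) extended the condition to MDPs under the name UniSOFT. They proved that, together with a minimum gap, it gives constant regret in low-rank and Bellman-closed MDPs. They also stated that it is necessary in every finite MDP with linear rewards.

These results, like the theory of Graves and Lai (1997) behind them, suggest two regimes. Either optimal play reveals everything and the regret is constant, or it does not and the regret is logarithmic. However, function approximation is meant for large state spaces, where gaps can be arbitrarily small. There the coefficient of $\log K$ can vanish even though exploration never ends, and lower bounds on that coefficient say nothing. App. A discusses further related work.

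**Contributions.** We determine the optimal order of the regret in this range.

**1)** We prove an instance-dependent lower bound, in the form of a series, for every MDP with linear rewards (Thm. 4). It rests on an inequality that limits how much old samples can be reused (Lem. 7).

**2)** We match the bound at every reward whose optimal policy is locally constant (Thm. 8). Near any other reward, logarithmic regret is unavoidable. This gives a necessary and sufficient condition for locally uniform constant regret (Cor. 9).

**3)** We separate the two linear models. Low-rank MDPs have no intermediate rates, whereas Bellman-closed MDPs have a continuum of them (Prop. 10, Thm. 11). A five-state version of the example contradicts Thm. 5 of Papini et al. (2021b). Their sufficiency results are unaffected.

**4)** We prove that, without knowledge of the dynamics, no algorithm attains constant regret on all the instances that admit it (Thm. 12).

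## 2 Preliminaries

We consider MDPs with a standard Borel state space, a finite action set and horizon $H$. The *dynamics* consist of an initial distribution $\mu$ and transition kernels $p_h$. The features $\phi_h(s,a)\in\mathbb R^d$ have Euclidean norm at most one. The reward at stage $h$ is $\phi_h(s,a)^\top\theta_h$ plus independent $\mathcal N(0,1)$ noise. Unless stated otherwise, features and dynamics are fixed, and $\theta=(\theta_1,\dots,\theta_H)$ ranges over $\mathbb R^{dH}$.

Before episode $k$, the agent selects a policy $\pi^k$. A policy may randomize and may depend on the states and actions of the current episode, so mixtures of policies are policies. Let
$$\Psi_h^\pi=\mathbb E_\pi[\phi_h(s_h,a_h)],\qquad \Sigma_h^\pi=\mathbb E_\pi[\phi_h(s_h,a_h)\phi_h(s_h,a_h)^\top],$$
and stack the means into $\Psi^\pi\in\mathbb R^{dH}$. The optimal value, the gap of a policy and the expected regret are
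$$V(\theta)=\max_\pi\theta^\top\Psi^\pi,\qquad \Delta_\theta(\pi)=V(\theta)-\theta^\top\Psi^\pi,\qquad R_\theta(K)=\mathbb E_\theta\sum_{k=1}^K\Delta_\theta(\pi^k).$$
We have $\Delta_\theta(\pi)\le2\sqrt H\|\theta\|$. Moreover, $\Delta_\theta(\pi)=\mathbb E_\pi\sum_h\Delta_h(s_h,a_h)$, where $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

We write $u$ for the uniform policy, and $\pi^\star$ for the policy that is uniform over the optimal actions. Directions that $u$ never sees are seen by no policy and can be discarded. We therefore assume non-redundant features, and fix an integer $t_0$ with $t_0\Sigma_h^u\succeq I$ for all $h$.

**Linear structure.** *Bellman closure* (Zanette et al., 2020) holds if $\int\max_{a'}\phi_{h+1}(s',a')^\top w\,p_h(ds'|s,a)$ is linear in $\phi_h(s,a)$ for all $w$ and $h<H$. The MDP is *low-rank* (Jin et al., 2020) if $p_h(\cdot|s,a)=\phi_h(s,a)^\top\nu_h(\cdot)$ for vector measures $\nu_h$, which implies closure. *UniSOFT* holds if $\Sigma_h^{\pi^\star}\succ0$ for all $h$.

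**Definition 1 (Consistency).** An algorithm is *consistent* if there are $\alpha<1$ and $c,q\ge0$ such that $R_\theta(K)\le c(1+\|\theta\|)^qK^\alpha$ for all $\theta$ and $K$.

This is the $\alpha$-consistency of Papini et al. (2021b), with the constant required to grow polynomially in $\|\theta\|$.

**Definition 2 (Stability).** A parameter $\theta$ is *stable*, with radius $\eta>0$, if $V$ is affine on the closed ball of radius $\eta$ around $\theta$.

The vector $\Psi^\pi$ of an optimal policy is a subgradient of $V$. So if $V$ is affine on a convex set, a policy that is optimal at an interior point has $\Psi^\pi=\nabla V$ and is optimal on the whole set. At a stable $\theta$, call this gradient $\Psi^\star$. Moving $\theta$ by $\eta$ in the direction of $\Psi^\pi-\Psi^\star$ gives the first inequality in
$$\eta\,\|\Psi^\pi-\Psi^\star\|\le\Delta_\theta(\pi)\le\|\theta\|\,\|\Psi^\pi-\Psi^\star\|.\tag{1}$$

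Unique optimal actions and a minimum gap imply stability, because a perturbation $v$ changes $Q^\star$ by at most $\sqrt H\|v\|$. Stability does not imply a minimum gap.

Constants hidden by $O$, $\Omega$ and $\Theta$ may depend on the instance and the algorithm. Tab. 1 summarizes the results.

| Setting | Papini et al. (2021b) | This work |
|---|---|---|
| Low-rank | $O(1)$ iff UniSOFT (finite states, unique optimal actions) | Any state space: $O(1)$ if stable and UniSOFT, otherwise $\Omega(\log K)$ |
| Closure, with a gap and unique optimal actions | UniSOFT sufficient, and stated to be necessary | $O(1)$ under a strictly weaker condition, otherwise $\Theta(\log K)$ |
| Any dynamics, no gap | N/A | $\Theta(S_\theta(K))$ if stable (Def. 3), otherwise $\Omega(\log K)$ |

*Table 1: Optimal regret. The last column refers to the worst case over a small neighborhood of $\theta$, with given dynamics.*

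## 3 A Series Test for Constant Regret

Only some directions of $\theta$ affect the comparison of policies. Let $W_h$ be the span of the differences $\Psi_h^\pi-\Psi_h^{\pi'}$, and let $P_h$ be the orthogonal projector onto it. The gaps $\Delta_\theta(\pi)$ depend on $\theta$ only through $(P_h\theta_h)_h$.

**Definition 3 (Price of information).** For $t\ge t_0$, let
$$C_\theta(t)=\inf\big\{t\,\Delta_\theta(\pi):\ t\,\Sigma_h^\pi\succeq P_h\text{ for all }h\big\},\qquad S_\theta(K)=1+\sum_{j=0}^{\lfloor\log_2K\rfloor}C_\theta(2^jt_0).$$

The price is finite because $u$ is feasible. It is nonincreasing in $t$, because any policy can be diluted with $\pi^\star$. It can decrease strictly, since a patient agent can wait for rare states in which exploration is cheap. Under UniSOFT it is eventually zero. If it has a positive limit, then $S_\theta(K)=\Theta(\log K)$.

### 3.1 Summable Prices are Necessary for Constant Regret

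**Theorem 4.** For any features and dynamics, any $\theta$ and any consistent algorithm, there is $c>0$ such that
$$1+R_\theta(K)\ge c\,S_\theta(K)\qquad\text{for all }K.$$

The theorem applies even to algorithms that know the dynamics and are designed for the particular $\theta$. It does not assume stability, whose failure is a separate obstacle.

**Proposition 5.** If $\theta$ is not stable, then $\sup_{\theta'\in U}R_{\theta'}(K)=\Omega(\log K)$ for every algorithm and every neighborhood $U$ of $\theta$.

**Proof sketch of Theorem 4.** Let $\bar\Lambda_h(K)=\mathbb E_\theta\sum_{k\le K}\Sigma_h^{\pi^k}$. The first step is a change of measure in the style of Lattimore and Szepesvári (2017) and Papini et al. (2021b, Lem. 7).

**Lemma 6.** For any consistent algorithm and any $\theta$, there is $c_1>0$ such that $I+\bar\Lambda_h(K)\succeq c_1\log_2(2K)\,P_h$ for all $h$ and $K$.

The usual argument applies this at a single $K$, which lets the agent buy all its information at the latest and lowest price. When $C_\theta(2^j)\asymp1/j$, that yields a constant, whereas the series is of order $\log\log K$. We must use the constraints at all horizons together.

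In one dimension, summation by parts does this. In higher dimension, an old sample can be reused again and again to cancel the unwanted components of new ones, so its cost cannot be assigned to one time scale. The next lemma shows that such reuse saves at most a constant factor.

**Lemma 7.** Let $x_1,\dots,x_n\in\mathbb R^d$, let $e\neq0$, and let $N_1\ge\dots\ge N_n$ be seminorms on $\mathbb R^d$. Define the information about direction $e$ by $J_i=\min\{\sum_{l\le i}(z^\top x_l)^2:z^\top e=1\}$, with $J_0=0$. Then
$$\sum_{i=1}^n(J_i-J_{i-1})\,N_i(e)^2\le9^{d-1}\sum_{i=1}^nN_i(x_i)^2.$$

We apply it to seminorms whose squares are the prices of single directions at successive time scales. The right side is then controlled by the regret, and the left side dominates the series. The full proofs are in App. C.

### 3.2 Summable Prices are Sufficient for Constant Regret

**Theorem 8.** Fix the features and the dynamics. There is an algorithm, independent of $\theta$, with the following properties.

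1. For some $c$, we have $R_\theta(K)\le c(1+\|\theta\|)\sqrt K\log(2K)$ for all $\theta$ and $K$.
2. Every stable $\theta$ has a neighborhood $U$ with $\sup_{\theta'\in U}R_{\theta'}(K)=O(S_\theta(K))$.

Suppose in addition that Bellman closure holds, and let $B>0$. Then a variant of the algorithm satisfies property 2 for $\|\theta\|<B$. It also has regret $O(\sqrt K\log K)$ on every Bellman-closed MDP with the same features and $\|\theta\|\le B$, whatever its dynamics.

In the variant, the dynamics serve only as advice. Wrong advice does not affect the worst-case rate.

We say that $\theta$ *admits constant regret* if some consistent algorithm has regret bounded uniformly over $K$ and over a neighborhood of $\theta$. Thm. 4, Prop. 5 and Thm. 8 give the following characterization.

**Corollary 9.** A parameter $\theta$ admits constant regret if and only if it is stable and $\sum_{j\ge0}C_\theta(2^jt_0)<\infty$.

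To describe the algorithm, let $\Lambda^k$ be the block-diagonal design matrix with blocks $\Lambda_h^k=\sum_{i<k}\phi_h(s_h^i,a_h^i)\phi_h(s_h^i,a_h^i)^\top$. Let $\hat\theta^k$ be the least-squares estimate of $\theta$. We use a *base learner*, which sees all the data, and nondecreasing radii $\beta_k=O(\sqrt{\log2k})$ with two properties.

- **(a)** The episodes in which the base learner is followed contribute at most $c(1+\|\theta\|)\sqrt K\log(2K)$ to $R_\theta(K)$, however the other episodes are played.
- **(b)** For each $k$, the following holds with probability at least $1-2k^{-3}$. If $\Lambda^k\succeq I$, then $\|\hat\theta^k-\theta\|_{\Lambda^k}\le\beta_k$, and the proposed policy is optimal for some $\theta+v$ with $\|v\|_{\Lambda^k}\le\beta_k$.

Versions of OFUL (Abbasi-Yadkori et al., 2011) and of ELEANOR (Zanette et al., 2020) have these properties (App. D.2).

> **Algorithm 1: Certify-or-Probe**
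>
> Epoch $j$ consists of the episodes $2^j\le k<2^{j+1}$. Set $t_j=2^{\lfloor j/4\rfloor}t_0$ and $\bar\beta_j=\beta_{2^{j+1}}$. Choose $j_0\ge1$ such that $j^2+j^3t_j\le2^{j-1}$ for all $j\ge j_0$. Follow the base learner before epoch $j_0$. In each epoch $j\ge j_0$, do the following, where $\Lambda$ and $\hat\theta$ denote current values.
>
> 1. If $\Lambda\not\succeq I$, play $u$ for $j^2$ episodes.
> 2. Let $\pi'$ be the last policy of epoch $j-1$. Among the policies with $t_j\Sigma_h^\pi\succeq P_h$ for all $h$, choose $\tilde\pi_j$ minimizing $\|\Psi^\pi-\Psi^{\pi'}\|$ up to $4^{-j}$.
> 3. If $\Lambda\succeq I$, repeat the following at most $j^3$ times. If $V$ is affine on $\{\theta':\|\theta'-\hat\theta\|_\Lambda\le3\bar\beta_j\}$, declare the epoch *certified* and go to step 4. Otherwise play $\tilde\pi_j$ for $t_j$ episodes (a *probe*).
> 4. Follow the base learner for the rest of the epoch.

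**Proof sketch of Theorem 8.** Once an epoch is certified, the base learner plays optimally with high probability. Each probe adds a constant amount of information in every relevant direction, in expectation. Certifying the first $j$ epochs therefore takes $O(j)$ probes in total. By (1), a probe in epoch $j$ costs about $C_\theta(t_j)$, and summation by parts gives the series. The full proof is in App. D.

## 4 Low-Rank MDPs versus Bellman Closure

We first identify two cases in which the series is either bounded or logarithmic.

**Proposition 10.**

1. Suppose that the MDP is low-rank and $\theta$ is stable. Then $S_\theta(K)=O(1)$ if UniSOFT holds, and $S_\theta(K)=\Theta(\log K)$ otherwise.
2. Suppose that all positive gaps $\Delta_h(s,a)$ are at least $\Delta_{\min}>0$. Then $S_\theta(K)=O(1)$ if $W_h\subseteq\operatorname{Im}\Sigma_h^{\pi^\star}$ for all $h$, and $S_\theta(K)=\Theta(\log K)$ otherwise.

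Thus UniSOFT is the right condition for low-rank MDPs, on any state space. In those MDPs, actions with nearly equal features have nearly equal next-state distributions. Under Bellman closure they only need to have nearly equal values, and one may be far more informative than the other.

**Example.** Let $H=d=2$, with actions $\{1,2\}$. Fix $b\in\{0,1\}$ and a sequence $1\ge g_0\ge g_1\ge\dots>0$. The initial state is an integer $n\ge0$, and the second state is $y\in\{-1,0,1\}$. At the first stage, action 1 leads to $y=0$, and action 2 leads to $y=\pm1$ with equal probabilities. With $x_n=\mathbf 1\{n=0\}$, the features are
$$\phi_1(n,1)=\tfrac12(1,\,x_n),\qquad \phi_1(n,2)=\tfrac12(1,\,x_n-g_n),$$
$$\phi_2(y,1)=\tfrac12(1,\,y),\qquad \phi_2(y,2)=\tfrac12(0,\,y+b).$$

Since $y$ has mean zero after either action,
$$\mathbb E\big[\max_a\phi_2(y,a)^\top w\big]=\tfrac12\max\{w_1,bw_2\}.$$
This is a constant, hence linear in $\phi_1$, so Bellman closure holds.

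On the open cone $\mathcal K=\{\theta:\theta_{1,2}>0,\ \theta_{2,1}>b\,\theta_{2,2}\}$, action 1 is the unique optimal action in every state. Every $\theta\in\mathcal K$ is therefore stable. UniSOFT fails on $\mathcal K$, since the only feature that $\pi^\star$ sees at the second stage is $\frac12(1,0)$.

**Theorem 11.** Let $\theta\in\mathcal K$.

1. Take $b=0$, $g_0=g_1=1$ and $\mu$ uniform on $\{0,1\}$. Then $\theta$ admits constant regret.
2. Take $b=1$ and $\mu(n)=2^{-n-1}$. Then the optimal order of the regret is
$$S_\theta(K)=\Theta\Big(\sum_{n\le\log_2K}g_n\Big).$$

Part 1 concerns a finite MDP with a unique optimal policy, so it contradicts Thm. 5 of Papini et al. (2021b). Their proof (App. C, Step 2, Case 2) infers that if a reachable feature lies outside the optimal span, then so does some $\Psi_h^\pi$. Here the contributions of $y=1$ and $y=-1$ cancel. Prop. 10(2) gives the corrected condition.

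In part 2, the direction hidden from $\pi^\star$ does affect which policy is optimal, so exploration can never stop. Its total cost depends on the sequence $g_n$:

| $g_n$ | Optimal regret |
|---|---|
| $(n+1)^{-2}$ | $O(1)$ |
| $(n+1)^{-1}$ | $\Theta(\log\log K)$ |
| $(n+1)^{\gamma-1}$ with $0<\gamma\le1$ | $\Theta((\log K)^\gamma)$ |

More generally, let $F$ be concave and strictly increasing, with $F(0)=0$. The choice $g_n=(F(n+1)-F(n))/F(1)$ gives the rate $F(\log_2K)$. Each rate holds on an open set of rewards.

### 4.1 Constant Regret under Unknown Dynamics

Algorithm 1 uses the dynamics to locate cheap information. This knowledge cannot be dispensed with.

**Theorem 12.** Let $1\le f(K)=o(\log K)$. There are features, a parameter $\theta$ and a probability distribution over Bellman-closed dynamics such that:

1. for almost all of these dynamics, $\theta$ admits constant regret;
2. any single algorithm that is consistent for each of these dynamics has $\limsup_KR_\theta(K)/f(K)=\infty$ for almost all of them.

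The construction hides the informative transitions among states with identical features. The proofs for this section are in App. E.

## 5 Conclusions

At stable rewards, the optimal regret is the sum of the prices of information over dyadic time scales. In low-rank MDPs, boundedness of this sum reduces to UniSOFT. Under Bellman closure it does not, and the optimal rates fill the range between constant and logarithmic.

Our bounds match in their dependence on $K$ only. The constants depend on the instance, and the one in Lem. 7 is exponential in $d$. We have not determined the exact rate at unstable rewards, nor addressed computation.

# Appendix

## A Related Work

The closest work is Papini et al. (2021b), whose lower-bound model we adopt. Tirinzoni et al. (2023) study sub-logarithmic regret with several candidate representations. Zhang et al. (2024) obtain constant regret in low-rank MDPs with a gap and without UniSOFT, at a fixed failure probability. Such a guarantee does not bound the expected regret by a constant, so it is compatible with Prop. 10. Zhang et al. (2026) sharpen the dependence on $d$ and $H$ under a minimum gap.

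The optimal coefficient of $\log K$ is studied by Graves and Lai (1997), Lattimore and Szepesvári (2017), Hao et al. (2020) and Dong and Ma (2023). Hao et al. list the asymptotics for continuous contexts as an open direction. Lattimore and Munos (2014) and Jun and Zhang (2020) obtain bounded regret in finite-armed structured bandits. The latter also exhibit an unavoidable $\log\log K$ term for finite hypothesis classes. Kang and Kumar (2024) describe a zero Graves–Lai coefficient as necessary and sufficient for bounded regret. Thm. 11 shows that, with infinitely many states, a vanishing coefficient of $\log K$ is not sufficient.

Goldenshluger and Zeevi (2009, 2013) study the cost of locating a decision boundary, which in our terms arises at unstable parameters. Prop. 5 is a version of their logarithmic lower bounds. Wagenmaker and Foster (2023) show that an optimal exploration allocation can be hard to learn in finite time, and Thm. 12 is an asymptotic statement in the same spirit.

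## B Notation

| Symbol | Meaning |
|---|---|
| $\Psi_h^\pi$, $\Sigma_h^\pi$ | first and second moments of the features under $\pi$ |
| $W_h$, $P_h$ | span of the differences of mean features, and its projector |
| $\Lambda_h^k$ | design matrix before episode $k$ |
| $\bar\Lambda_h(K)$ | expected design matrix after $K$ episodes |
| $C_\theta$, $S_\theta$ | price of information and its dyadic sum |
| $\eta$ | radius of stability |

## C Summable Prices are Necessary: Proofs of Section 3.1

We use the standard facts (F1)–(F3) of App. F.

### C.1 Proof of Lemma 6

Fix $h$ with $W_h\ne\{0\}$, and view $v\in\mathbb R^d$ as a perturbation of the block $\theta_h$. The map $v\mapsto\sup_{\pi,\pi'}v^\top(\Psi_h^\pi-\Psi_h^{\pi'})$ is a seminorm with kernel $W_h^\perp$. It is therefore at least $\omega\|P_hv\|$ for some $\omega>0$. For every policy $\pi$,
$$\Delta_{\theta+v}(\pi)+\Delta_{\theta-v}(\pi)=V(\theta+v)+V(\theta-v)-2\theta^\top\Psi^\pi\ge\omega\|P_hv\|-4\sqrt H\|\theta\|.$$

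Let $L=(2+4\sqrt H\|\theta\|)/\omega$ and suppose that $\|P_hv\|=L$, so that the right side equals 2. For one of the two choices $\theta'=\theta\pm v$, the event $\{\sum_{k\le K}\Delta_{\theta'}(\pi^k)\ge K\}$ has probability at least $1/2$ under $\theta$. Under $\theta'$, its probability is at most $R_{\theta'}(K)/K$. By (F1),
$$v^\top\bar\Lambda_h(K)v\ge\log\frac K{4R_{\theta'}(K)}.$$

We may assume $\alpha\ge0$. If $\|v\|^2\le\log K$, consistency makes the right side at least $\frac{1-\alpha}2\log K$ for all $K\ge K_0$, with $K_0$ independent of $v$. If $\|v\|^2>\log K$, then $v^\top Iv$ alone exceeds that value. By homogeneity,
$$I+\bar\Lambda_h(K)\succeq\frac{(1-\alpha)\log K}{2L^2}P_h\qquad\text{for }K\ge K_0.$$
Since $I\succeq P_h$, a small enough $c_1$ covers all $K$. ∎

### C.2 Proof of Lemma 7

We remove one direction at a time by Givens rotations, which produce the recursive residuals of Brown et al. (1975). The estimate on their seminorms is a form of Hardy's inequality.

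We prove the claim with constant $9^{m-1}$, by induction on the dimension $m$ of $E=\operatorname{span}\{e,x_1,\dots,x_n\}$. If $m=1$, then $x_i=\xi_ie$ and $J_i-J_{i-1}=\xi_i^2$, so equality holds.

If $m>1$, choose a unit vector $\ell\in E$ orthogonal to $e$. Changing signs if needed, assume $a_i:=\ell^\top x_i\ge0$. Let $\sigma_i=(\sum_{l\le i}a_l^2)^{1/2}$. Set $(c_i,s_i)=(\sigma_{i-1},a_i)/\sigma_i$, or $(c_i,s_i)=(1,0)$ if $\sigma_i=0$. Starting from $y_0=0$, define
$$y_i=c_iy_{i-1}+s_ix_i,\qquad \tilde x_i=-s_iy_{i-1}+c_ix_i.$$
By induction, $\ell^\top y_i=\sigma_i$ and $\ell^\top\tilde x_i=0$. Also, $y_i=0$ whenever $\sigma_i=0$.

*The information is unchanged.* Each step is a rotation, so
$$\sum_{l\le i}(z^\top x_l)^2=(z^\top y_i)^2+\sum_{l\le i}(z^\top\tilde x_l)^2.$$
Adding a suitable multiple of $\ell$ to $z$ makes $z^\top y_i$ vanish, and changes neither $z^\top e$ nor any $z^\top\tilde x_l$. Hence the sequences $(x_i)$ and $(\tilde x_i)$ have the same values $J_i$.

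*The seminorms grow by a factor of at most three in $\ell^2$.* Apply the same rotations to the numbers $\nu_i=N_i(x_i)$, starting from $w_0=0$:
$$w_i=c_iw_{i-1}+s_i\nu_i,\qquad\tilde\nu_i=-s_iw_{i-1}+c_i\nu_i.$$
Then $\sum_i\tilde\nu_i^2\le\sum_i\nu_i^2$. Since $c_i,s_i\ge0$ and the seminorms decrease, induction gives $N_i(y_i)\le w_i$. Therefore
$$N_i(\tilde x_i)\le s_iw_{i-1}+c_i\nu_i=2c_i\nu_i-\tilde\nu_i.$$
By the triangle inequality in $\ell^2$, we get $\sum_iN_i(\tilde x_i)^2\le9\sum_i\nu_i^2$.

The vectors $e,\tilde x_1,\dots,\tilde x_n$ lie in $E\cap\ell^\perp$, so the induction hypothesis completes the proof. ∎

### C.3 Proof of Theorem 4

If all $W_h$ are trivial, then $S_\theta\equiv1$. Assume otherwise.

**Step 1. Pricing single directions.** A *design* is a pair $(s,\pi)$ with $s\ge0$. It has length $s$, cost $s\Delta_\theta(\pi)$ and information matrices $s\Sigma_h^\pi$. Designs can be scaled, and they can be added by mixing their policies. All three quantities are linear under these operations. Following the idea of Elfving (1952), define
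$$N_{h,j}(x)^2=\inf\big\{s(\Delta_\theta(\pi)+4^{-j}):\ s\Sigma_h^\pi\succeq xx^\top\big\}.$$

The function $N_{h,j}$ is finite, absolutely homogeneous and nonincreasing in $j$. Suppose two designs for nonzero $x$ and $y$ have objective values $a^2$ and $b^2$. Combine them with weights $1+b/a$ and $1+a/b$. The result has objective value $(a+b)^2$. It is feasible for $x+y$ because
$$(1+b/a)\,xx^\top+(1+a/b)\,yy^\top\succeq(x+y)(x+y)^\top.$$
Hence $N_{h,j}$ is a seminorm.

**Step 2. Charging the regret.** Let $n=\lfloor\log_2K\rfloor$. Fix $h$ and a unit vector $e\in W_h$. Put
$$A_0=I+\bar\Lambda_h(1),\qquad A_j=\bar\Lambda_h(2^j)-\bar\Lambda_h(2^{j-1})\quad(1\le j\le n).$$
For $j\ge1$, mix the policies played in episodes $2^{j-1}<k\le2^j$ according to their laws under $\theta$. This gives a design with length $2^{j-1}$, information $A_j$ and cost $\rho_j=R_\theta(2^j)-R_\theta(2^{j-1})$.

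Write each $A_j$ as a sum of $d$ matrices $xx^\top$. Each satisfies $xx^\top\preceq A_j$, so $N_{h,j}(x)^2\le\rho_j+2^{-j}$ for $j\ge1$. For $j=0$ we have $N_{h,0}(x)^2=O(1)$.

List these vectors in order of $j$, attach the seminorm $N_{h,j}$ to those of block $j$, and apply Lem. 7. By Lem. 6, the information about $e$ at the end of block $j$ is at least $c_1(j+1)$. Using (F3),
$$c_1\sum_{j=0}^nN_{h,j}(e)^2\le9^{d-1}d\,\big(R_\theta(K)+O(1)\big).\tag{2}$$

**Step 3. Recovering the price.** Let $m_j=\sum_h\sum_eN_{h,j}(e)^2$, where $e$ runs over an orthonormal basis of $W_h$. A design that is feasible for a unit vector has length at least one, so $0<m_j\le m_0$.

Adding nearly optimal designs for all pairs $(h,e)$ gives a design $(s,\pi)$ with
$$s\Sigma_h^\pi\succeq P_h\ \text{ for all }h,\qquad s(\Delta_\theta(\pi)+4^{-j})\le2m_j.$$
Its length satisfies $s\le2m_04^j\le2^{2j+i_0}t_0$ for a fixed integer $i_0\ge0$. Padding it with $\pi^\star$ shows that $C_\theta(2^{2j+i_0}t_0)\le2m_j$. Since $C_\theta$ is nonincreasing,
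$$\sum_{j=0}^nC_\theta(2^jt_0)\le i_0C_\theta(t_0)+4\sum_{j=0}^nm_j.$$
By (2), the right side is $O(1+R_\theta(K))$. ∎

### C.4 Proof of Proposition 5

The function $V$ is not affine on any ball around $\theta$. Hence there are a line $\theta(x)=\theta^0+xe$ with $\|e\|=1$, an interval $[a,b]$ and $\delta>0$ with two properties. First, $\theta(x)\in U$ on $[a-2\delta,b+2\delta]$. Second, the convex function $\psi(x)=V(\theta(x))$ is not affine on $[a,b]$. The measure $\psi''$ then has mass $m>0$ on $(a,b)$.

For $k\ge\delta^{-2}$, put $\varepsilon=k^{-1/2}$ and
$$D(x)=\psi(x+\varepsilon)+\psi(x-\varepsilon)-2\psi(x)=\int(\varepsilon-|x-y|)_+\,\psi''(dy).$$
Then $\int_{a-\delta}^{b+\delta}D(x)\,dx\ge m/k$. Moreover, every policy satisfies $\Delta_{\theta(x+\varepsilon)}(\pi)+\Delta_{\theta(x-\varepsilon)}(\pi)\ge D(x)$.

By (F1), the divergence between the laws of $\pi^k$ under $\theta(x\pm\varepsilon)$ is at most $2k\varepsilon^2=2$. Writing $r_k(x)$ for the expected regret of episode $k$ under $\theta(x)$, we obtain
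$$r_k(x+\varepsilon)+r_k(x-\varepsilon)\ge\tfrac12\exp(-2)\,D(x).$$
Integration gives $\int_{a-2\delta}^{b+2\delta}r_k(x)\,dx\ge m\exp(-2)/(4k)$. Summing over $k$ completes the proof. ∎

## D Summable Prices are Sufficient: Proofs of Section 3.2

### D.1 Proof of Theorem 8

Steps 1 and 3 of Algorithm 1 occupy $O(K^{1/4}\log^3(2K))$ of the first $K$ episodes, whatever the true dynamics. Together with (a), this proves the worst-case bounds.

Now let the dynamics be the given ones, and let $\theta$ be stable with radius $\eta$. Let $\mathcal E_j$ be the event that (b) holds throughout epoch $j$, so that $\mathbb P(\mathcal E_j^c)\le2\cdot4^{-j}$.

**Step 1. When the certificate holds.** Fix an orthonormal basis of each $W_h$. For a basis vector $e\in W_h$ and $\Lambda\succeq I$, let $J_e=1/(e^\top\Lambda_h^{-1}e)$. This quantity never decreases. Set
$$L_j=16\,dH\,\bar\beta_j^2/\eta^2=O(j+1).$$

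Suppose that $\mathcal E_j$ holds and $\min_eJ_e\ge L_j$. Every $\theta'$ in the ellipsoid of Algorithm 1 has $\|\theta'-\theta\|_\Lambda\le4\bar\beta_j$, and therefore
$$|e^\top(\theta'_h-\theta_h)|\le4\bar\beta_j/\sqrt{L_j}=\eta/\sqrt{dH}.$$
So the projection of $\theta'-\theta$ onto $W_1\times\dots\times W_H$ has norm at most $\eta$. Hence $\pi^\star$ is optimal on the whole ellipsoid, and the certificate holds.

Call a probe of epoch $j$ *needed* if $\min_eJ_e<L_j$ when it starts, and let $X_j$ be the number of such probes. We have shown that, on $\mathcal E_j$, every probe of epoch $j$ is needed.

**Step 2. Counting the probes.** Consider an episode of a probe in epoch $j$. Let $z=J_e\Lambda_h^{-1}e$ at its start, and let $x$ be the feature observed at stage $h$. Since $x^\top\Lambda_h^{-1}x\le1$, the Sherman–Morrison formula shows that the updated value $J'_e$ satisfies
$$\frac1{J_e'}\le\frac1{J_e}-\frac{(x^\top z)^2}{2J_e^2},\qquad\text{hence}\qquad J_e'\ge J_e+\tfrac12(x^\top z)^2.$$
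Moreover, using $\Lambda_h\succeq I$ and $e^\top z=1$,
$$(x^\top z)^2\le z^\top\Lambda_hz=J_e,\qquad \mathbb E[(x^\top z)^2\mid\text{past}]\ge\frac{z^\top P_hz}{t_j}\ge\frac1{t_j}.$$

Fix $L$ and consider all probe episodes that start with $J_e<L$. Their terms $(x^\top z)^2$ sum to at most $3L$. Indeed, in any finite initial segment, the terms before the last sum to less than $2L$, and the last is less than $L$. Give each such episode the weight $1/t_j$ of its epoch. The expected total weight is then at most $3L$.

Every probe that starts with $J_e<L$, except possibly the last, contributes weight one. So the expected number of probes that start with $\min_eJ_e<L$ is at most $dH(3L+1)$. The same bound holds for the future probes, conditionally on the history at the end of any probe.

Since $L_j$ is nondecreasing, this gives
$$\sum_{i\le j}\mathbb E X_i\le dH(3L_j+1)=O(j+1).\tag{3}$$
Let $M_j=\lceil2dH(3L_j+1)\rceil$. Applying Markov's inequality after every $M_j$ probes gives $\mathbb P(X_j\ge nM_j)\le2^{-n}$. In particular, $\mathbb P(X_j\ge j^3)=O(4^{-j})$.

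**Step 3. Good epochs.** Call epoch $j$ *good* if $\mathcal E_j$ holds and the epoch is certified. If it is not good, then one of three things happened:

- $\mathcal E_j$ failed;
- $X_j=j^3$;
- $j^2$ uniform episodes failed to produce $\Lambda\succeq I$.

The last event has probability $\exp(-\Omega(j^2))$, by Hoeffding's inequality applied to each matrix entry. Thus epoch $j$ is good with probability $1-O(4^{-j})$.

In a good epoch, every policy of the base learner is optimal for some $\theta+v$ with $\|v\|_{\Lambda^k}\le\bar\beta_j$. The design matrix only grows, so both $\theta$ and $\theta+v$ are interior points of the certified ellipsoid. The policy is therefore optimal for $\theta$, and its mean feature vector is $\Psi^\star$.

**Step 4. Summing the costs.** Suppose that epochs $j-1$ and $j$ are both good. Then epoch $j$ has no uniform phase, all its probes are needed, and $\Psi^{\pi'}=\Psi^\star$. By (1), each probe costs
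$$t_j\Delta_\theta(\tilde\pi_j)\le\frac{\|\theta\|}\eta C_\theta(t_j)+\|\theta\|\,t_j4^{-j}.$$
The complementary event has probability $O(4^{-j})$, and the epoch has $2^j$ episodes. Its expected regret is thus at most
$$\frac{\|\theta\|}\eta C_\theta(t_j)\,\mathbb EX_j+O(2^{-j}).$$
By (3) and (F3), the total is $O(1+\sum_{j\le\log_2K}C_\theta(t_j))$. Each value of $t_j$ occurs four times, so this is $O(S_\theta(K))$.

The constants depend on $\theta$ only through a lower bound on $\eta$ and an upper bound on $\|\theta\|$. Every $\theta'$ within $\eta/2$ of $\theta$ is stable with radius $\eta/2$, and (1) gives $C_{\theta'}\le(\|\theta'\|/\eta)\,C_\theta$. Hence the bound is uniform on a neighborhood of $\theta$. It remains to construct the base learners.

### D.2 The Base Learners

By (F2), the following holds with probability at least $1-k^{-3}$. If $\Lambda^k\succeq I$, then $I+\Lambda^k\preceq2\Lambda^k$, and
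$$\|\hat\theta^k-\theta\|_{\Lambda^k}^2\le2(dH+6)\log(2k).\tag{4}$$

Apart from some initial uniform episodes, each learner below has the following guarantee with probability at least $1-k^{-3}$. It proposes a policy that is optimal for some $\theta+v$ with
$$\|v\|_{I+\Lambda^k}=O\big(\sqrt{\log2k}\big),\qquad V(\theta+v)\ge V(\theta)-O\big(\sqrt{\log(2k)/k}\big).\tag{5}$$
Here $V$ refers to the true dynamics, and the constants do not depend on $\theta$.

Property (b) follows from (4) and (5). For (a), note that (5) implies
$$\Delta_\theta(\pi^k)\le v^\top\Psi^{\pi^k}+O\big(\sqrt{\log(2k)/k}\big)\le O\big(\sqrt{\log2k}\big)\Big(k^{-1/2}+\sum_h\mathbb E_{\pi^k}\|\phi_h\|_{(I+\Lambda_h^k)^{-1}}\Big).$$
By Cauchy–Schwarz and (F2), these terms sum to $O(\sqrt K\log2K)$ in expectation. The failure events add $O(\|\theta\|)$.

**Given dynamics (OFUL).** While $\Lambda^k\not\succeq I$, propose $u$. This proposal is followed $O(1)$ times in expectation, at a cost of $O(\|\theta\|)$. Afterwards, maximize $V$ over the confidence ellipsoid defined by (4), and propose an optimal policy for the maximizer. Then (4) implies (5).

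**Bellman closure (ELEANOR).** Write $Q_{w,h}=\phi_h^\top w_h$ and $V_{w,h}=\max_aQ_{w,h}$, with $V_{w,H+1}=0$. By closure, the Bellman residual of $Q_w$ at stage $h$ equals $\phi_h^\top v_h(w)$ for some $v_h(w)$. In other words, $Q_w$ is the optimal action-value function for the reward $\theta+v(w)$.

The features span $\mathbb R^d$, so $\sup_{s,a}|\phi_h(s,a)^\top w_h|$ is equivalent to $\|w_h\|$. Hence there are constants $B_1$ and $B_2$, depending only on the features, $H$ and $B$, with two properties. The parameters of $Q^\star$ have norm at most $B_1$. Also, $\|v_h(w)\|\le B_2$ whenever $\max_h\|w_h\|\le B_1$.

For such $w$, with $\phi_h^i$ and $r_h^i$ the observed features and rewards, define
$$Z_h(w)=\sum_{i<k}\phi_h^i\big(\phi_h^{i\top}w_h-r_h^i-V_{w,h+1}(s_{h+1}^i)\big)=\Lambda_h^kv_h(w)-\sum_{i<k}\phi_h^i\,\xi_h^i(w).$$
The $\xi_h^i(w)$ are $O(1)$-sub-Gaussian martingale differences, and they are 2-Lipschitz in $w_{h+1}$.

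Apply (F2) and Hoeffding's inequality on a $1/k$-net of the ball of radius $B_1$. For $k\ge2$, we get $\gamma_k=O(\sqrt{\log2k})$ such that, with probability at least $1-k^{-3}$, for all such $w$ and all $h$,
$$\Big\|\sum_{i<k}\phi_h^i\xi_h^i(w)\Big\|_{(I+\Lambda_h^k)^{-1}}\le\gamma_k,\qquad\Big|\frac1{k-1}\sum_{i<k}V_{w,1}(s_1^i)-V(\theta+v(w))\Big|\le\frac{\gamma_k}{\sqrt k}.$$

The learner maximizes $\sum_{i<k}V_{w,1}(s_1^i)$ subject to $\|w_h\|\le B_1$ and $\|Z_h(w)\|_{(I+\Lambda_h^k)^{-1}}\le\gamma_k$ for all $h$. It proposes the greedy policy of the maximizer, or $u$ if $k=1$ or the program is infeasible. It does not use the dynamics.

On the above event, $Q^\star$ is feasible, which gives the second part of (5). Every feasible $w$ satisfies $\|v_h(w)\|_{I+\Lambda_h^k}\le2\gamma_k+B_2$, which gives the first part. ∎

## E Low Rank versus Closure: Proofs of Section 4

### E.1 Proof of Proposition 10

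If $W_h\subseteq\operatorname{Im}\Sigma_h^{\pi^\star}$ for all $h$, then $\pi^\star$ is feasible in Def. 3 for large $t$, so $S_\theta(K)=O(1)$. This includes the case of UniSOFT.

For the remaining claims, it suffices to find $h$, $\kappa>0$ and a unit vector $v$ with
$$P_hv\ne0\qquad\text{and}\qquad\Delta_\theta(\pi)\ge\kappa\,v^\top\Sigma_h^\pi v\ \text{ for all }\pi.\tag{6}$$
Indeed, (6) gives $C_\theta(t)\ge\kappa\|P_hv\|^2$ for all $t$.

**Part 1.** Let $h$ be the first stage at which $\Sigma_h^{\pi^\star}$ is singular, and let $v$ be a unit vector in its kernel. Let $\rho^\star$ be the law of $s_h$ under $\pi^\star$.

The law of $s_h$ under any policy is absolutely continuous with respect to $\rho^\star$. This is trivial for $h=1$. For $h>1$, if $\rho^\star(E)=0$, then $\phi_{h-1}^\top\nu_{h-1}(E)=0$ almost surely under $\pi^\star$. Since $\Sigma_{h-1}^{\pi^\star}\succ0$, this forces $\nu_{h-1}(E)=0$.

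For a measurable set $E$ and an action $a$, let $\pi$ follow $\pi^\star$, except that it plays $a$ on $E$ at stage $h$. Then
$$\Delta_\theta(\pi)=\int_E\Delta_h(s,a)\,d\rho^\star,\qquad v^\top(\Psi_h^\pi-\Psi_h^\star)=\int_Ev^\top\phi_h(s,a)\,d\rho^\star.$$
Since $v^\top\Sigma_h^uv>0$, absolute continuity shows that the second integral is nonzero for some $E$ and $a$. Hence $P_hv\ne0$.

Applying (1) for every $E$ gives, for $\rho^\star$-almost all $s$ and all $a$,
$$\Delta_h(s,a)\ge\eta\,|v^\top\phi_h(s,a)|\ge\eta\,(v^\top\phi_h(s,a))^2.$$
By absolute continuity, we may take expectations under any policy. This proves (6) with $\kappa=\eta$.

**Part 2.** If $W_h\not\subseteq\operatorname{Im}\Sigma_h^{\pi^\star}$, there is a unit vector $v\in\ker\Sigma_h^{\pi^\star}$ with $P_hv\ne0$. On trajectories that use only optimal actions, the law of any policy is absolutely continuous with respect to that of $\pi^\star$. So $v^\top\phi_h=0$ almost surely on these trajectories, and
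$$v^\top\Sigma_h^\pi v\le\mathbb P_\pi(\text{some action is suboptimal})\le\Delta_\theta(\pi)/\Delta_{\min}.$$
This proves (6) with $\kappa=\Delta_{\min}$. ∎

### E.2 Proof of Theorem 11

By (1), the prices at any two points of $\mathcal K$ agree up to constant factors. We may thus take $\theta_1=(1,1)$ and $\theta_2=(1,0)$. Action 2 then has gap $g_n/2$ at the first stage and $1/2$ at the second.

Since $\mathbb E_\pi y=0$ for every policy,
$$\Psi_2^\pi=\tfrac12\big(\mathbb P_\pi(a_2=1),\ b\,\mathbb P_\pi(a_2=2)\big),\qquad W_2=\operatorname{span}\{(1,-b)\}.$$
In both parts, $\mu(0)=1/2$ and $\mu(1)\ge1/4$. So any policy that plays action 1 in the initial states 0 and 1 satisfies
$$\Sigma_1^\pi\succeq\frac1{16}\begin{pmatrix}3&2\\2&2\end{pmatrix}\succeq\frac1{64}I.\tag{7}$$

**Part 1.** We have $\Sigma_1^{\pi^\star}\succ0$ and $\operatorname{Im}\Sigma_2^{\pi^\star}=\operatorname{span}\{(1,0)\}=W_2$. The price is eventually zero, so Cor. 9 applies.

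**Part 2.** It suffices to show that, for $t=2^j$ with $j$ large,
$$g_{j+1}/8\le C_\theta(t)\le2g_{j-2}.$$

For the upper bound, play action 2 at the first stage when $n\ge j-2$, and play action 1 in all other cases. The event $n\ge j-2$ has probability $4/t$, so $\Sigma_2^\pi=\operatorname{diag}(1/4,1/t)$. Together with (7), this shows that the policy is feasible. It satisfies $t\Delta_\theta(\pi)\le2g_{j-2}$.

For the lower bound, a feasible policy has $t\,(\Sigma_2^\pi)_{22}\ge(P_2)_{22}=1/2$. The second coordinate of $\phi_2$ is at most one in absolute value, and it vanishes unless action 2 is played at some stage. So action 2 is played with probability at least $1/(2t)$.

The states $n\ge j+2$ have total probability $1/(4t)$. With probability at least $1/(4t)$, the policy therefore plays action 2 in an episode with $n\le j+1$. It then incurs a gap of at least $g_{j+1}/2$. ∎

### E.3 Proof of Theorem 12

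Choose nondecreasing integers $m(K)\ge1$ that tend to infinity so slowly that $2^{-m(K)}\log K/f(K)\to\infty$. Choose integers $\ell_n\ge8^n$ such that $\ell_n\ge K^2$ whenever $m(K)\le n$.

Start from the example with $b=1$, $g_n=2^{-n}$ and the parameter $\theta$ of App. E.2. Split the initial state $n$ into $\ell_n$ equally likely copies, with the same features and total probability $2^{-n-1}$. We call these the states of *level* $n$.

*Mark* each copy independently with probability $g_n$. At a marked copy, action 2 leads to $y=\pm1$ as before. At an unmarked copy, it leads to $y=0$. For every marking, $y$ still has mean zero after every state and action. Hence closure, stability, the gaps and $W_2$ are unchanged.

**Part 1.** By Chebyshev's inequality, the marked fraction of level $n$ is below $g_n/2$ with probability at most $4/(g_n\ell_n)\le4^{1-n}$. By the Borel–Cantelli lemma, almost surely the marked states of level $n$ have total probability at least $4^{-n-1}$ for all large $n$.

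Play action 2 only in these states, randomizing so that it is played with probability exactly $4^{-n-1}$. As in App. E.2, this policy is feasible for $t=4^{n+2}$, which gives $C_\theta(4^{n+2})\le2^{1-n}$. The series converges, and Cor. 9 applies.

**Part 2.** Fix $K$ and let $m=m(K)$. Let $Z$ be the sum of the gaps of all actions played in the first $K$ episodes, so that $\mathbb E[Z\mid\text{marks}]=R_\theta(K)$. An episode in which the second coordinate of $\phi_2$ is nonzero belongs to at least one of three classes.

1. Action 2 is played at the second stage, or at a level below $m$. There are at most $2^mZ$ such episodes.
2. The initial state has level at least $m$ and has appeared before. For every marking, the expected number of such episodes is at most $K^2\max_{n\ge m}\ell_n^{-1}\le1$.
3. Action 2 is played in a marked state on its first appearance. Let $Y$ be the number of such episodes.

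Consider the joint law of the marks and the interaction. Suppose action 2 is played in a state of level $n$ that appears for the first time. Given the history, its mark is Bernoulli with mean $g_n$, and the gap incurred is $g_n/2$. A Bernoulli variable $X$ with mean $g$ satisfies $\mathbb E\exp(X-2g)\le1$. Iterating this bound gives $\mathbb E\exp(Y-4Z)\le1$.

Hence $D_K=\mathbb E[(Y-4Z)_+\mid\text{marks}]$ has mean at most one. By Fatou's lemma, $\liminf_KD_K<\infty$ for almost every marking. Fix such a marking. Lem. 6 and the three counts give
$$\tfrac12c_1\log_2(2K)\le1+\big(\bar\Lambda_2(K)\big)_{22}\le2+D_K+(2^{m(K)}+4)\,R_\theta(K).$$
Along a subsequence on which $D_K$ is bounded, $R_\theta(K)=\Omega(2^{-m(K)}\log K)$. The claim follows from the choice of $m(K)$. ∎

## F Auxiliary Results

**(F1) Change of measure** (Lattimore and Szepesvári, 2020, Chs. 14–15). For any algorithm, the Kullback–Leibler divergence between the laws of the first $K$ episodes under $\theta$ and under $\theta+v$ is $\frac12\sum_hv_h^\top\bar\Lambda_h(K)v_h$. For probability measures $\mathbb P,\mathbb Q$ and an event $E$,
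$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2,\qquad\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb Q)).$$

**(F2) Self-normalized bound and elliptical potential** (Abbasi-Yadkori et al., 2011, Thm. 1 and Lem. 11). Let $x_i\in\mathbb R^m$ be predictable with $\|x_i\|\le1$. Let $\xi_i$ be conditionally $\sigma$-sub-Gaussian, and put $A_n=I+\sum_{i\le n}x_ix_i^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{i\le n}x_i\xi_i\Big\|^2_{A_n^{-1}}\le\sigma^2\big(2\log(1/\delta)+\log\det A_n\big).$$
Moreover, $\sum_{i\le n}\|x_i\|^2_{A_{i-1}^{-1}}\le2m\log(1+n)$ always holds.

**(F3) Summation by parts.** Let $a_0\ge\dots\ge a_n\ge a_{n+1}=0$. Then
$$\sum_{j\le n}a_jx_j=\sum_{j\le n}(a_j-a_{j+1})\sum_{i\le j}x_i.$$
Consequently, if $\sum_{i\le j}x_i\ge c(j+1)$ for all $j\le n$, then $\sum_ja_jx_j\ge c\sum_ja_j$. The same holds with both inequalities reversed.
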